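\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\CONX}[1]{\mathcal{C}(#1)}
\newcommand{\COR}[1]{\mathsf{COR}(#1)}
\newcommand{\nCOR}[1]{\overline{\mathsf{COR}}(#1)}
\newcommand{\CUT}[1]{\mathsf{CUT}(#1)}
\newcommand{\nCUT}[1]{\overline{\mathsf{CUT}}(#1)}
\newcommand{\rk}{\mathsf{rk}}

\title{Tight hardness of the rank problem over correlation polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank of an $n\times n$ matrix in the correlation cone is the least number of rank-one $\{0,1\}$ matrices of which it is a non-negative combination. Deciding whether it is at most $q$ is \textbf{NP}-hard, and can be done in time $2^{O(n^3)}$ or $2^{O(q^2)}$, up to polynomial factors. We give two Karp reductions from \textsc{3sat} with $M$ clauses: one with $n=O(M^{1/3})$, and one with $n,q=O(M^{1/2+\varepsilon})$ and polynomially bounded entries. Hence the exponents $3$ and $2$ are both optimal, unless \textsc{3sat} can be solved in time $2^{O(M^{1-\varepsilon})}$ for some $\varepsilon>0$. The same holds for the correlation polytope, the cut polytope and cone, and exact weighted clique decomposition.
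\end{abstract}

\section{Introduction}
\label{s:intro}
A point of a finitely generated cone usually has many representations in terms of the generators, and it is natural to ask for a shortest one. We study this question for the \textit{correlation cone} $\CONX{n}$. For $S\subseteq[n]=\{1,\dots,n\}$, let $\mathbf{1}_S$ be the incidence vector of $S$ and let $X^S=\mathbf{1}_S\mathbf{1}_S^\top$. Then $\CONX{n}$ consists of the matrices having a \textit{decomposition}
\begin{equation}
\Gamma=\sum_{S\subseteq[n]}p_SX^S,\qquad p\ge0.\label{eq:decomp}
\end{equation}
Requiring also $\sum_Sp_S=1$ gives the \textit{correlation polytope} $\COR{n}$. The \textit{rank} $\rk(\Gamma)$ is the least number of nonzero weights in Eq.~\eqref{eq:decomp}, and the \textit{relaxed rank} is the least value of $\sum_Sp_S$. Rank in a polytope is defined in the same way with convex combinations. The \textit{rank problem} asks whether the rank of a rational matrix $\Gamma$, promised to lie in the polyhedron, is at most a given integer $q$. We write $|\Gamma|$ for the encoding length of $\Gamma$.

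Caprara, Furini, Gentile, Liberti and Lodi \cite{caprara} give \textbf{NP}-hardness theorems for membership, rank and relaxed rank in $\CONX{n}$, and for rank in $\COR{n}$. For the two rank problems this leaves a wide gap. A shortest decomposition may use $N=n(n+1)/2$ of the $2^n$ generators, so exhaustive search takes time $2^{\Theta(n^3)}$. The known reductions cannot give a lower bound beyond $2^{\Omega(n)}$.

We strengthen the rank theorems by reductions that compress their input. From a \textsc{3sat} formula with $M$ clauses we construct, in polynomial time:
\begin{enumerate}
\item an equivalent rank instance of order $n=O(M^{1/3})$, together with a decomposition having at most $q+1$ terms (Thm.~\ref{thm:order});
\item for any fixed $\varepsilon>0$, an equivalent rank instance with $n,q=O(M^{1/2+\varepsilon})$ and polynomially bounded integer entries (Thm.~\ref{thm:threshold}).
\end{enumerate}
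Both theorems are unconditional. To turn them into time bounds we use the \textit{Satisfiability Hypothesis} (SH) of Stearns and Hunt \cite{stearns}: there is no $\varepsilon>0$ for which \textsc{3sat} can be decided in time $2^{O(M^{1-\varepsilon})}$. Under SH, and for every $\varepsilon>0$, the rank problem cannot be solved in time
\[
2^{O(n^{3-\varepsilon})}|\Gamma|^{O(1)}\qquad\mbox{or}\qquad 2^{O(q^{2-\varepsilon})}|\Gamma|^{O(1)},
\]
whereas both running times are attained with $\varepsilon=0$. Membership and relaxed rank can be solved in time $2^{O(n)}|\Gamma|^{O(1)}$, so under SH they are strictly easier than rank.

Sect.~\ref{s:litrev} discusses earlier work. Sect.~\ref{s:prelim} contains the upper bounds and three lemmas. The two theorems and their corollaries are proved in Sect.~\ref{s:hardness}. Sect.~\ref{s:related} draws two further consequences, and Sect.~\ref{s:concl} lists open questions.

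\section{Literature review}
\label{s:litrev}

\subsection{Membership and relaxed rank}
Membership is \textbf{NP}-hard for the correlation polytope \cite{pitowsky} and for the cut cone \cite{avis}. The standard reference on these polyhedra and the maps between them is \cite{deza}. Relaxed rank is treated in \cite{caprara}. Kaski, Mannila and Mohapatra \cite{kaski} prove \textbf{NP}-hardness of the closely related problem of minimizing the probability of a union of events, given feasible probabilities of single events and of some pairwise intersections.

\subsection{Rank}
If the diagonal of $\Gamma$ is ignored, the rank problem becomes \textsc{exact weighted clique decomposition} (EWCD): write an edge-weighted graph as a sum of at most $q$ cliques with positive real weights. Cooley et al.~\cite{cooley} prove that EWCD is \textbf{NP}-hard. Building on \cite{feldmann}, they also solve it in time $2^{O(q^2)}|\Gamma|^{O(1)}$, with or without a prescribed diagonal.

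The reductions in \cite{caprara} and \cite{cooley} both start from exact cover by 3-sets. In both, $n$ and $q$ are at least linear in the size of the ground set. Since exact cover can be solved in time singly exponential in that size, neither can give a superlinear exponent. We know of no earlier superlinear bound in either parameter. Our proofs do not depend on these reductions.

\subsection{Compressing reductions}
The closest model for our results is the reduction of Kowalik and Soca{\l}a \cite{kowalik} from \textsc{3sat} to list edge coloring on $O(\sqrt M)$ vertices. Such reductions have usually been combined with the Exponential Time Hypothesis. We use only the weaker SH, following \cite{brunner}, to which we refer for the status of the two hypotheses.

A matrix of order $O(M^{1/3})$ has far fewer entries than the formula has clauses, so Thm.~\ref{thm:order} cannot give each clause its own entries. We test all clauses with one equation in long integers. The tools are classical: Bene\v{s} routing \cite{benes}, Kronecker substitution, and Hadamard matrices. We use the last to obtain multipliers of size $k^{\Omega(k)}$ from $O(k)$ equations with coefficients $0,\pm1$. That such growth is possible is known from the work of H{\aa}stad \cite{hastad} and of Alon and V\~u \cite{alon}.

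\section{Upper bounds and some preliminary lemmas}
\label{s:prelim}
We begin with the algorithms that our lower bounds match. The bound in terms of $q$ alone is due to \cite{cooley}.

\begin{proposition}\label{prop:upper}
The rank problem can be solved in time $2^{O(n^3)}|\Gamma|^{O(1)}$ and in time $2^{O(q^2)}|\Gamma|^{O(1)}$. Membership and relaxed rank can be solved in time $2^{O(n)}|\Gamma|^{O(1)}$.
\end{proposition}
\begin{proof}
The last two problems are linear programs with $2^n$ variables. For rank, Carath\'eodory's theorem lets us assume $q\le N+1$. If $\Gamma v=0$, then Eq.~\eqref{eq:decomp} gives $\sum_Sp_S(v^\top\mathbf{1}_S)^2=0$. Hence every vector $\mathbf{1}_S$ in use lies in the column space of $\Gamma$, whose dimension $d$ is at most $\min(n,q)$ in a YES instance. Some $d$ coordinates determine all the others on this space, so we can list its at most $2^d$ boolean points. We test each $q$-tuple of them by linear programming.
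\end{proof}

The next lemma forces chosen generators into the linear span of every decomposition.

\begin{lemma}\label{lem:generic}
Let $\Gamma_0$ be an integer symmetric $n\times n$ matrix, let $Z_1,\dots,Z_t\subseteq[n]$, and put
\begin{equation}
\Gamma=\Gamma_0+\sum_{i=1}^t\eta^iX^{Z_i},\qquad \eta=\frac1{2\,(N+1)!}.\label{eq:perturb}
\end{equation}
If a linear space spanned by generators $X^S$ contains $\Gamma$, then it contains $\Gamma_0$ and every $X^{Z_i}$.
\end{lemma}
\begin{proof}
The space is spanned by boolean vectors of $\mathbb{R}^N$. By Cramer's rule it is the common kernel of linear forms with integer coefficients of absolute value at most $N!$. Let $h$ be one of these forms, and put $a_0=h(\Gamma_0)$ and $a_i=h(X^{Z_i})$. These are integers, $|a_i|<(N+1)!$ for $i\ge1$, and $\sum_ia_i\eta^i=0$. If $a_i$ were the first nonzero one, its term would have absolute value at least $\eta^i$. The later terms total less than $2\,(N+1)!\,\eta^{i+1}=\eta^i$ in absolute value, a contradiction. So all $a_i$ vanish.
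\end{proof}

Both reductions start from the following form of \textsc{3sat}, obtained by the usual passage through not-all-equal satisfiability.

\begin{lemma}\label{lem:balanced}
From a \textsc{3sat} formula with $M$ clauses one can construct in polynomial time a system $\Psi$ of equations $y_a+y_b+y_c+y_d=0$ over $\{-1,1\}$ that is solvable iff the formula is satisfiable. It has at most $K=O(M)$ equations and at most $K$ variables. Each variable occurs at most five times, counting repetitions within an equation.
\end{lemma}
\begin{proof}
Encode TRUE by $1$ and negation by a change of sign. Add a global variable $y_0$. Replace a clause with literals $a,b,c$ by $a+b+u+v=0$ and $c+y_0-u+w=0$, where $u,v,w$ are new. Three signs can be completed by a fourth to sum zero iff they are not all equal. So the two equations can be satisfied iff $a,b,c,y_0$ are not all equal. The system is invariant under negating all variables, so we may take $y_0=-1$, and equivalence follows.

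Now replace each variable having $t$ occurrences by $v_1,\dots,v_{2t}$, with equations $v_i+v_i+v_{i+1}+v_{i+1}=0$ for $i<2t$. Its $i$-th occurrence becomes $v_{2i-1}$ if it is positive, and $v_{2i}$ if it is negated.
\end{proof}

We lay out the occurrences of $\Psi$ in a cube $[s]^r$, where $s$ is a multiple of $8$. A \textit{line of direction $i$} consists of $s$ points that differ only in coordinate $i$. We cut each line of direction $1$ into \textit{segments} of eight consecutive points. For an occurrence $o$, we denote by $o^*$ the first occurrence of the same variable.

\begin{lemma}\label{lem:route}
If $s^r\ge8K$, one can assign points $P_0(o),\dots,P_{2r-1}(o)\in[s]^r$ to every occurrence $o$, in time polynomial in $s^r$, so that:
\begin{enumerate}[(i)]
\item each map $P_\ell$ is injective;
\item $P_{\ell-1}(o)$ and $P_\ell(o)$ differ at most in one coordinate, given by the $\ell$-th term of $1,2,\dots,r,\dots,2,1$;
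\item $P_0(o)$ and $P_0(o^*)$ lie in the same segment;
\item $P_{2r-1}$ sends the four occurrences in each equation to the first four points of a segment.
\end{enumerate}
\end{lemma}
\begin{proof}
There are at least $K$ segments, so we can choose injective maps $P_0$ and $P_{2r-1}$ satisfying (iii) and (iv). Extend $P_0(o)\mapsto P_{2r-1}(o)$ to a permutation of $[s]\times[s]^{r-1}$, which we factor as in \cite{benes}. Each move $(a,b)\mapsto(a',b')$ defines an edge $bb'$ of an $s$-regular bipartite multigraph. By K\H{o}nig's theorem its edges can be properly colored with $s$ colors, in polynomial time. If the edge has color $c$, perform the move as $(a,b)\mapsto(c,b)\mapsto(c,b')\mapsto(a',b')$. All three steps are permutations. For each fixed $c$ the middle step permutes $[s]^{r-1}$, and we factor it recursively.
\end{proof}

\section{New hardness results}
\label{s:hardness}

\subsection{Rank in $\CONX{n}$: dependence on the order}
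\label{s:order}
Let $\Psi$ be as in Lemma~\ref{lem:balanced}, and let $m\ge8$ be the least power of two with $m^3\ge8K$. Thus $m=O(M^{1/3})$. We first express $\Psi$ through path counts in a digraph with $O(m^2)$ nodes. We then evaluate these counts by a linear system with $O(m^2)$ equations. Finally we store each equation in one entry of a matrix of order $O(m)$.

\subsubsection{Path counts}
Let $d(\ell)\in\{1,2,3\}$ be congruent to $\ell$ modulo $3$. For $0\le\ell\le8$, let $V_\ell$ be a separate copy of the set of lines of direction $d(\ell)$ in $[m]^3$. These $k=9m^2$ lines are the nodes of our digraph, and we number them $0,\dots,k-1$. For $0\le\ell\le7$ and $P\in[m]^3$, the arc $(\ell,P)$ goes from the line through $P$ in $V_\ell$ to the line through $P$ in $V_{\ell+1}$.

The arcs from $V_\ell$ to $V_{\ell+1}$ form $m$ disjoint copies of $K_{m,m}$, one for each plane parallel to both directions. Moreover, there is at most one path from $u\in V_{\ell-1}$ to $v\in V_{\ell+1}$. Indeed, the middle line of such a path shares coordinate $d(\ell+1)$ with $u$ and coordinate $d(\ell-1)$ with $v$, and this determines it.

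Give each arc a boolean variable. Let $\Pi_{uv}(x)$ be the number of paths from $u$ to $v$ all of whose arcs have value $1$ under the assignment $x$. We have $\Pi_{uu}=1$ and $0\le\Pi_{uv}\le m^8$.

\begin{lemma}\label{lem:paths}
One can compute in polynomial time integers $C_{uv}$, with $\|C\|_1=\sum|C_{uv}|=m^{O(1)}$, such that $Q(x)=\sum_{u,v}C_{uv}\Pi_{uv}(x)$ vanishes for some boolean $x$ iff $\Psi$ is solvable.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:route} to $[m]^3$. The sequence $1,2,3,2,1$ is a subsequence of $1,2,3,1,2,3,1$. After inserting two idle steps we therefore have injective maps $P_0,\dots,P_7$, with step $\ell$ moving in direction $d(\ell)$. Put $y_o^\ell=2x_{(\ell,P_\ell(o))}-1$ and
\[
Q=\sum_{E\in\Psi}\Big(4+\sum_{\substack{o,o'\in E\\ o\ne o'}}y^6_oy^7_{o'}\Big)
+8K\sum_o\Big((1-y^0_{o^*}y^1_o)+\sum_{\ell=2}^7(1-y^{\ell-1}_oy^\ell_o)\Big),
\]
where $(o,o')$ runs over the twelve ordered pairs of occurrences in the equation $E$.

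The first sum is at least $-8K$. If some term $1-yy'$ in the second sum is nonzero, it contributes $16K$, and $Q>0$. Otherwise $y_o^\ell=y^0_{o^*}$ for all $o$ and $\ell\ge1$, and then $Q=\sum_E(\sum_{o\in E}y^0_{o^*})^2$. By injectivity, every assignment to the variables of $\Psi$ arises in this way. So $Q$ has a boolean zero iff $\Psi$ is solvable.

Each product in $Q$ involves arcs $(\ell-1,P)$ and $(\ell,P')$ with $P,P'$ on a common line of direction $d(\ell)$. For $\ell=1$ and $\ell=7$ this uses (iii) and (iv) of Lemma~\ref{lem:route}. Such arcs are consecutive. Hence each monomial of $Q$ in the variables $x$ is the product along a path of length $0$, $1$ or $2$. That path is the only one between its ends $u,v$, so the monomial equals $\Pi_{uv}$. Finally, $\|C\|_1=O(K^2)=O(m^6)$.
\end{proof}

\subsubsection{Switched linear systems}
A \textit{switched system} is a linear system $A(x)z=b$, with $b$ integer, of the following form.
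\begin{itemize}
\item There are $O(m^2)$ real variables $z_j$. The equations are grouped into $O(m)$ \textit{blocks} of $m$ equations each.
\item A \textit{piece} is a boolean vector, indexed by the equations, whose support lies in one block. Each column of $A(0)$ is given as a signed sum of pieces, with $O(m^2)$ pieces in total.
\item Some variables are \textit{switched}. Each of them is attached to a block, with at most $m$ attached to any block. The column of a switched variable $z_j$ in $A(x)$ is its column in $A(0)$ plus an arbitrary piece $x_j$ supported in its block. The other columns do not depend on $x$.
\end{itemize}
A choice $x=(x_j)$ of these pieces is a \textit{setting}. A \textit{near-setting} is obtained from a setting by replacing one of its boolean choices with a rational number in $[0,1]$.

\begin{lemma}\label{lem:system}
One can compute in polynomial time a switched system, an integer $L$, a near-setting $\tilde x$ and a solution $\tilde z$ of $A(\tilde x)\tilde z=b$, such that:
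\begin{enumerate}[(i)]
\item for every setting $x$, the columns of $A(x)$ are linearly independent;
\item $A(x)z=b$ is solvable for some setting $x$ iff $\Psi$ is solvable;
\item $\tilde z$, and every solution for a setting, has all its coordinates in $[1,L]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $B=km^8(k+\|C\|_1)$, and fix an integer constant $c$ such that $T=m^c>mB$. For each node $u$ let
\[
\beta_u=T^{k+1}+\sum_{w=0}^{k-1}C_{uw}T^{k-w}\ \ge1.
\]

\textit{Flow equations.} Introduce a variable $f_v$ for each node, with the equations
\begin{equation}
\sum_{u:\,uv\text{ is an arc}}x_{uv}f_u-f_v=-\beta_v.\label{eq:flow}
\end{equation}
For each copy of $K_{m,m}$, the equations of its $m$ heads form a block, and the variables of its $m$ tails are switched and attached to that block. The unique solution of Eq.~\eqref{eq:flow} is $f_v=\sum_u\beta_u\Pi_{uv}(x)\ge1$. Therefore
\[
\sum_vT^vf_v=\sum_{u,v}\Pi_{uv}T^{k+1+v}+\sum_{u,v,w}C_{uw}\Pi_{uv}T^{k+v-w}.
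\]
The exponents on the right lie between $1$ and $2k$, and the absolute values of the coefficients sum to at most $B$. The exponent $k$ arises only in the second sum with $w=v$, so its coefficient is $Q(x)$. With $\kappa=ck-1$ we obtain
\begin{equation}
\sum_vT^vf_v=\lambda_0+Q(x)T^k+\lambda_1T^{k+1},\label{eq:expand}
\end{equation}
where $\lambda_0,\lambda_1$ are integers, $|\lambda_0|,|\lambda_1|\le BT^{k-1}<m^\kappa$, and $|Q(x)|<T$.

\textit{Digits.} A \textit{digit block} consists of the equations $\sum_{j=1}^mx_{ji}g_j-\delta_i=0$ for $i\in[m]$. Here the $\delta_i$ are new variables, and the $g_j$ are new switched variables attached to this block. Outside the block we impose $g_j=1$. As the setting varies, the \textit{digits} $\delta_i$ range independently over $\{0,\dots,m\}$. With $O(m)$ such blocks we obtain digits $\delta_{a,i}$ for $a\in[4]$ and $0\le i<\kappa$. We require
\begin{equation}
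\sum_vT^vf_v=\sum_{i<\kappa}m^i(\delta_{1,i}-\delta_{2,i})+T^{k+1}\sum_{i<\kappa}m^i(\delta_{3,i}-\delta_{4,i}).\label{eq:long}
\end{equation}

We claim that the digits can be chosen to satisfy Eq.~\eqref{eq:long} iff $Q(x)=0$. If $Q(x)=0$, write $|\lambda_0|$ and $|\lambda_1|$ in base $m$. Conversely, let $\lambda_0',\lambda_1'$ be the two sums on the right of Eq.~\eqref{eq:long}. Then $|\lambda_0'|<2m^\kappa$, so $|\lambda_0-\lambda_0'|<3m^\kappa<T^k$. By Eq.~\eqref{eq:expand} this difference is divisible by $T^k$, so it is zero. Hence $T$ divides $Q(x)$, which forces $Q(x)=0$.

\textit{Removing the large coefficients.} Eq.~\eqref{eq:long} has the form $\sum_{i=0}^Im^i\tau_i=0$, where $I=O(m^2)$ and each $\tau_i$ is a signed sum of at most three variables. We may take $I$ to be a multiple of $m$. Replace the equation by Horner's scheme, in new variables:
\begin{equation}
h_I=\tau_I,\qquad h_i=h'_{i+1}+\tau_i\quad(0\le i<I),\qquad h_0=0,\label{eq:horner}
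\end{equation}
together with $h'_i=mh_i$ for $1\le i\le I$.

One coefficient $m$ would cost $m$ pieces, so we perform these multiplications $m$ at a time. Let $H$ be the Sylvester--Hadamard matrix of order $m$, which has entries $\pm1$ and satisfies $H^\top H=m\,\mathrm{Id}$. Split $[I]$ into groups of size $m$, and let $\mathbf h,\mathbf h'$ be the vectors of variables of one group. Replace $\mathbf h'=m\mathbf h$ by the two blocks
\[
\mathbf h''=H\mathbf h,\qquad \mathbf h'=H^\top\mathbf h'',
\]
with $\mathbf h''$ new. Each column of $H$ or $H^\top$ is a difference of two pieces, so these matrices cost $4I$ pieces in total. All other nonzero coefficients of $A(0)$ are $\pm1$. There are $O(m^2)$ of them, and each costs one piece. We pack the $O(m^2)$ equations not yet in blocks into $O(m)$ further blocks, padding with $0=0$. The result is a switched system.

\textit{Verification.} Property (ii) follows from the claim and Lemma~\ref{lem:paths}. For (i), suppose $A(x)z=0$. Then all $g_j$ and all digits vanish, and $f=0$ because the digraph is acyclic. Since $h_i'=mh_i$, Eq.~\eqref{eq:horner} gives $h_i=0$ by downward induction. Hence $z=0$.

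To obtain $\tilde x$, set all arc variables to $0$ and represent $\lambda_0,\lambda_1$ with digits at most $m-1$. Then raise $\delta_{3,0}$ (if $Q\ge0$) or $\delta_{4,0}$ (if $Q<0$) by $|Q|/T<1$. This is done by changing one zero of the setting to $|Q|/T$. By Eq.~\eqref{eq:expand}, Eq.~\eqref{eq:long} now holds, and we compute $\tilde z$ from the equations above.

Finally, by (i) and Cramer's rule we can compute an integer $L_0$, of polynomial length, that bounds the absolute values of the coordinates of $\tilde z$ and of all solutions for settings. The switched variables are already at least $1$. We translate every other variable by $L_0+1$, which changes $b$ by an integer vector independent of $x$. Then (iii) holds with $L=2L_0+1$.
\end{proof}

\subsubsection{The reduction}

\begin{theorem}\label{thm:order}
From a \textsc{3sat} formula with $M$ clauses one can compute in polynomial time an integer $q$, a rational matrix $\Gamma\in\CONX{n}$ with $n=O(M^{1/3})$, and a decomposition of $\Gamma$ with at most $q+1$ terms, such that
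\[
\rk(\Gamma)=\begin{cases}q&\text{if the formula is satisfiable,}\\ q+1&\text{otherwise.}\end{cases}
\]
Moreover, $\Gamma$ is strictly diagonally dominant.
\end{theorem}
\begin{proof}
Take the system of Lemma~\ref{lem:system}. By inserting zero pieces, write column $j$ of $A(x)$ as
\[
\sum_{t=0}^{s_j}(-1)^t\rho_{j,t},
\]
where $s_j\ge2$ and $\sum_js_j=O(m^2)$. Here $\rho_{j,0}=x_j$ if $z_j$ is switched and $\rho_{j,0}=0$ otherwise, $\rho_{j,1}=0$, and the remaining $\rho_{j,t}$ are fixed pieces.

\textit{Grids and cells.} The index set of $\Gamma$ is the disjoint union of five \textit{grids}, numbered $0$ to $4$. Grid $g$ consists of row indices $r^g_a$ and column indices $c^g_i$. Its \textit{cell} in position $(a,i)$ is the pair $\{r^g_a,c^g_i\}$. Grid $0$ has one row index for each block and $m$ column indices, and we identify its cells with the equations. Each other grid has $\mu$ row indices and $\mu$ column indices. We choose $\mu=O(m)$ to be at least $m$, at least the number of blocks, and such that $\mu^2\ge\sum_js_j$. Thus $n=O(m)$.

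Choose pairwise distinct cells $e_{j,t}$, for $1\le t\le s_j$, as follows. The cells $e_{j,1}$ and $e_{j,2}$ lie in grids $1$ and $2$ respectively, in the same position $(a,i)$. If $z_j$ is switched, then $a$ is its block. For $t\ge3$, the cell $e_{j,t}$ lies in grid $3$ if $t$ is odd and in grid $4$ if $t$ is even. Put $e_{j,0}=e_{j,s_j+1}=\varnothing$.

The following pairs of indices are \textit{forbidden}:
\begin{itemize}
\item $\{r^1_a,r^g_{a'}\}$ with $g\in\{0,1,2\}$ and $a'\ne a$;
\item $\{c^1_i,c^g_{i'}\}$ with $g\in\{1,2\}$ and $i'\ne i$;
\item an index of grid $1$ together with an index of grid $3$ or $4$.
\end{itemize}
A pair of distinct indices is \textit{free} if it is neither a cell nor forbidden.

\textit{The intended generators.} For a nonzero piece $\rho$ in block $a$, let $V(\rho)$ consist of $r^0_a$ and of those $c^0_i$ for which $\rho$ has a $1$ in position $(a,i)$. Put $V(0)=\varnothing$. The \textit{chain sets} are
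\[
G_{j,t}=V(\rho_{j,t})\cup e_{j,t}\cup e_{j,t+1}\qquad(0\le t\le s_j).
\]
The three parts lie in different grids. So the cells inside $G_{j,t}$ are exactly those in the support of $\rho_{j,t}$, together with $e_{j,t}$ and $e_{j,t+1}$ when these are nonempty. Only $G_{j,0}$ and $G_{j,1}$ meet grid $1$, and by the choice of positions no chain set contains a forbidden pair.

For a setting $x$, let $\mathcal F(x)$ be the list of all chain sets, free pairs and singletons, and let $q$ be its length. Let $\mathcal Z$ be this list without the sets $G_{j,0}$ of the switched variables. Neither $q$ nor $\mathcal Z$ depends on $x$.

We claim that the generators $X^S$, $S\in\mathcal F(x)$, are linearly independent. Consider a vanishing combination, with coefficient $\omega_{j,t}$ on $G_{j,t}$. Free pairs and singletons contribute nothing to cells. The cell $e_{j,t}$ gives $\omega_{j,t-1}+\omega_{j,t}=0$, so $\omega_{j,t}=(-1)^tz_j$ for some vector $z$. Grid $0$ then gives $A(x)z=0$, whence $z=0$. The coefficients of the free pairs, and then those of the singletons, must also vanish.

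\textit{The matrix.} Given a vector $z$, consider the weights
\begin{equation}
\omega_{j,0}=z_j,\qquad\omega_{j,t}=L-z_j\quad(t\text{ odd}),\qquad\omega_{j,t}=z_j-1\quad(t\ge2\text{ even}).\label{eq:weights}
\end{equation}
The matrix $\sum\omega_{j,t}X^{G_{j,t}}$ has entry $L$ on each $e_{j,1}$, and entry $L-1$ on each $e_{j,t}$ with $t\ge2$. On the cells of grid $0$ it equals $A(x)z+b'$, where
\[
b'=L\sum_j\sum_{t\text{ odd}}\rho_{j,t}-\sum_j\sum_{t\ge2\text{ even}}\rho_{j,t}
\]
does not depend on $x$ or $z$. Let $W$ be $L$ times the number of chain sets. Define the integer symmetric matrix $\Gamma_0$ to be:
\begin{itemize}
\item $b+b'$ on the cells of grid $0$;
\item $L$ on each $e_{j,1}$, and $L-1$ on each $e_{j,t}$ with $2\le t\le s_j$;
\item $0$ on all other cells and on the forbidden pairs;
\item $W$ on the free pairs, and $n(W+1)$ on the diagonal.
\end{itemize}
Let $\Gamma$ be given by Eq.~\eqref{eq:perturb}, with $Z_1,Z_2,\dots$ running through $\mathcal Z$. All entries of $\Gamma-\Gamma_0$ lie in $[0,1)$, and those on forbidden pairs are zero. All numbers have polynomial length.

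\textit{Upper bounds.} Suppose that $A(x)z=b$ for a setting $x$. The weights in Eq.~\eqref{eq:weights} lie in $[0,L]$, have sum at most $W$, and reproduce $\Gamma_0$ on all cells and forbidden pairs. We raise the entry of each free pair to $W$ by using that pair with a weight in $[0,W]$. The diagonal entries are now at most $nW$, and we complete them with singletons. Passing from $\Gamma_0$ to $\Gamma$ only increases weights of members of $\mathcal Z$. Hence $\rk(\Gamma)\le q$ if the formula is satisfiable.

For any formula we can apply the same construction to $(\tilde x,\tilde z)$. Write the one fractional vector as $\tilde x_j=\theta\rho+(1-\theta)\rho'$, with pieces $\rho,\rho'$ and $\theta\in[0,1]$. Use the two corresponding versions of $G_{j,0}$, with weights $\theta\tilde z_j$ and $(1-\theta)\tilde z_j$. This gives an explicit decomposition of $\Gamma$ with at most $q+1$ terms. It also shows that the off-diagonal entries of $\Gamma_0$ lie in $[0,W]$, so $\Gamma$ is strictly diagonally dominant.

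\textit{Lower bounds.} Let $\mathcal S$ be the family of sets with positive weight in an arbitrary decomposition of $\Gamma$, and let $\mathcal U$ be the linear span of their generators. No member of $\mathcal S$ contains a forbidden pair. By Lemma~\ref{lem:generic}, $\mathcal U$ contains $\Gamma_0$ and $X^Z$ for all $Z\in\mathcal Z$. In particular, it contains every symmetric matrix supported on the free pairs and the diagonal.

Let $z_j$ be switched, with block $a$. The entry of $\Gamma$ on $e_{j,1}$ is at least $L$, and its entry on $e_{j,2}$ is less than $L$. So some $S_j\in\mathcal S$ contains $e_{j,1}$ but does not contain $e_{j,2}$. The forbidden pairs give
\[
S_j\subseteq e_{j,1}\cup e_{j,2}\cup\{r^0_a,c^0_1,\dots,c^0_m\}.
\]
Thus the cells inside $S_j$ are $e_{j,1}$ and the support of some piece $x_j$ in block $a$. These pieces form a setting $x$. For this setting, $X^{S_j}-X^{G_{j,0}}$ vanishes on all cells and forbidden pairs, so $X^{G_{j,0}}\in\mathcal U$.

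We have shown that $\mathcal U$ contains the $q$ independent generators of $\mathcal F(x)$. Hence $|\mathcal S|\ge q$. If $|\mathcal S|=q$, these generators span $\mathcal U$, so $\Gamma_0$ is a real combination of them. Let $z_j$ be the coefficient of $G_{j,0}$ in this combination. The entries on $e_{j,1},e_{j,2},\dots$ force the coefficients of the other chain sets to be those in Eq.~\eqref{eq:weights}. Grid $0$ then gives $A(x)z=b$, and the formula is satisfiable by Lemma~\ref{lem:system}(ii).
\end{proof}

\subsection{Rank in $\CONX{n}$: dependence on the threshold}
\label{s:threshold}
The previous reduction spends one generator on each free pair, so it has $q=\Theta(n^2)$. To make $q$ smaller we must control many entries with each generator. We pass through the following problem.
\begin{quote}
\textsc{Signing}. Given nonempty sets $R_1,\dots,R_t\subseteq[\nu]$, positive integers $w_1,\dots,w_t$ and a symmetric matrix $D$, is there $Y\in\{0,\pm1\}^{\nu\times t}$, whose $j$-th column has support exactly $R_j$, such that $Y\mathsf{diag}(w)Y^\top=D$?
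\end{quote}
We call any $Y$ with these supports a \textit{signing}, and we call $\sum_jw_jY_{ij}Y_{i'j}$ the \textit{product} of rows $i$ and $i'$.

\begin{theorem}\label{thm:threshold}
Fix $\varepsilon>0$. From a \textsc{3sat} formula with $M$ clauses one can compute in polynomial time an integer $q$ and a matrix $\Gamma\in\CONX{n}$ such that $\rk(\Gamma)\le q$ iff the formula is satisfiable. Here $n,q=O(M^{1/2+\varepsilon})$, and the entries of $\Gamma$ are integers bounded by a polynomial in $M$.
\end{theorem}
\begin{proof}
Fix an integer $r>1/\varepsilon$. Constants in this proof may depend on $r$. Let $s$ be the least multiple of $8$ with $s^{2r}\ge8K$, and put $m=s^r=O(\sqrt M)$. Apply Lemma~\ref{lem:route} to $[s]^{2r}$. We regard this cube as an $m\times m$ array, in which the first $r$ coordinates specify the column and the others specify the row.

\textit{Encoding $\Psi$.} Place arrays $0,\dots,4r-1$ in a $\pm1$ matrix with $O(m)$ rows and columns, as follows. If step $\ell$ of the routing alters one of the first $r$ coordinates, array $\ell$ uses the rows of array $\ell-1$ and $m$ new columns. Otherwise it uses the columns of array $\ell-1$ and $m$ new rows. The arrays are disjoint. Let $Y(\ell,o)$ be the entry in position $P_\ell(o)$ of array $\ell$. Then $\Psi$ is solvable iff the entries can be chosen so that
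\begin{equation}
Y(0,o)=Y(0,o^*),\qquad Y(\ell-1,o)=Y(\ell,o),\qquad\sum_{o\in E}Y(4r-1,o)=0\label{eq:array}
\end{equation}
for all $o$, $\ell$ and $E\in\Psi$. Each nontrivial equality of the first two kinds compares two entries in one row or in one column. Only $O(ms)$ distinct pairs of columns or pairs of rows occur in these comparisons. Each sum involves four entries in one row, and at most $m$ distinct quadruples of columns occur.

Give every column weight $1$, and call the present rows \textit{data rows}. Add a \textit{reference row} of full support. Negating a column changes no product, so we may assume that the reference row is all ones. We now add \textit{auxiliary rows} and prescribe some products.
\begin{itemize}
\item For each pair of data rows to be compared, add a row supported on the columns where they must agree. Prescribe its product with each of the two to be the size of its support. This says that all three rows agree on those columns.
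\item For each pair of columns to be compared, add a row supported on that pair. Prescribe product $0$ with the reference row, so that its two signs are opposite. Prescribe product $0$ with each data row whose entries in these columns must agree.
\item For each quadruple of columns, add a row supported on it. Prescribe product $4$ with the reference row, and product $0$ with each data row whose four entries must sum to zero.
\end{itemize}
There are now $\nu=O(ms)$ rows, and some signing has all the prescribed products iff $\Psi$ is solvable.

We also fix two signings $Y^+$ and $Y^-$. In $Y^\pm$, all nonzero entries of the data rows and of the auxiliary rows of the first kind equal $\pm1$. Rows of the second kind have signs $(1,-1)$. The reference row and the rows of the third kind have only positive signs. Both signings have all the prescribed products, except that a data row and a row of the third kind have product $\pm4$. So every prescribed product is the average of its values in $Y^+$ and $Y^-$.

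\textit{Fixing the other products.} Call a pair of distinct rows \textit{open} if its product has not been prescribed. Let $\mathcal P_0$ be the partition of the rows with a single class. Let $\mathcal P_1$ separate the auxiliary rows from the others, so that all pairs within a class of $\mathcal P_1$ are open. Obtain $\mathcal P_2,\mathcal P_3,\dots$ by repeatedly splitting each class into at most $s$ nearly equal classes. After $O(1)$ levels all classes are singletons. Order the classes of each partition arbitrarily.

We add columns level by level, for $h=1,2,\dots$. Let $W$ be the total weight of the columns present before level $h$, and let $g$ be least with $2^g\ge W+2$. Consider each row $i$, and each class $B\in\mathcal P_h$ that comes after the class of $i$ and lies in the same class of $\mathcal P_{h-1}$ as $i$. Add a \textit{batch} of $g$ columns with weights $1,2,\dots,2^{g-1}$, all having the support
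\[
\{i\}\cup\{i'\in B:\{i,i'\}\text{ is open}\}.
\]
Each level has at most $\nu s$ batches and multiplies the total weight by $O(\nu s)$. Hence all weights are polynomial in $M$, and the final number of columns is
\[
t=O(\nu s\log M)=O(M^{1/2+1/r}\log M).
\]
No new support contains a prescribed pair, so the new columns do not affect prescribed products.

Let $U_{ii'}$ be the total weight of the columns whose support contains $i$ and $i'$. Define $D_{ii}=U_{ii}$. For a prescribed pair let $D_{ii'}$ be its prescribed product, and for an open pair let $D_{ii'}\in\{0,1\}$ be the parity of $U_{ii'}$. In all cases $D_{ii'}\equiv U_{ii'}\pmod2$.

We claim that every signing of the original columns extends to one in which each open pair has product $D_{ii'}$. Choose the new signs level by level. An open pair $\{i,i'\}$ that is first separated by $\mathcal P_h$ lies in the support of exactly one batch of level $h$, say the batch of $i$ and $B\ni i'$. It lies in no support of a later level. Let $\xi$ be its product over the columns preceding level $h$. The batch has odd total weight, so $D_{ii'}-\xi$ is odd. Also $|D_{ii'}-\xi|\le W+1\le2^g-1$. Every such integer has the form $\sum_{a<g}\pm2^a$. In this batch, give row $i$ the sign $+1$ throughout and give row $i'$ the signs of this expansion. The choices for different $i'$ do not interfere, which proves the claim.

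Thus our \textsc{signing} instance is YES iff $\Psi$ is solvable. Moreover, after extending $Y^+$ and $Y^-$ by the claim, $D$ is the average of the two matrices $Y^\pm\mathsf{diag}(w)(Y^\pm)^\top$.

\textit{The matrix.} Take two indices $(i,1)$ and $(i,-1)$ for each row, and a \textit{label} $\alpha_j$ for each column. Put $n=2\nu+t$, $q=2t$, and
\[
\Gamma_{(i,\sigma),(i',\sigma')}=\frac{U_{ii'}+\sigma\sigma'D_{ii'}}2,\qquad
\Gamma_{\alpha_j,(i,\sigma)}=\begin{cases}w_j&i\in R_j,\\0&i\notin R_j,\end{cases}\qquad
\Gamma_{\alpha_j,\alpha_{j'}}=\begin{cases}2w_j&j=j',\\0&j\ne j'.\end{cases}
\]
A signing $Y$ defines the $2t$ sets
\begin{equation}
S_j^\pm=\{\alpha_j\}\cup\{(i,\pm Y_{ij}):i\in R_j\}.\label{eq:sets}
\end{equation}
The matrix $\sum_jw_j(X^{S_j^+}+X^{S_j^-})$ is given by the same formulas as $\Gamma$, with $Y\mathsf{diag}(w)Y^\top$ in place of $D$. Averaging over $Y^+$ and $Y^-$ shows that $\Gamma\in\CONX{n}$ for every formula. If the formula is satisfiable, a solution of \textsc{signing} shows that $\rk(\Gamma)\le q$.

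Conversely, take a decomposition with at most $2t$ terms. Because of the zero entries of $\Gamma$, none of its sets contains two labels, or both $(i,1)$ and $(i,-1)$, or both $\alpha_j$ and $(i,\sigma)$ with $i\notin R_j$. For $i\in R_j$, the label $\alpha_j$ must occur together with each of $(i,1)$ and $(i,-1)$, so it lies in at least two sets. Hence each label lies in exactly two sets, and there are no other sets. For each $i\in R_j$, one of the two sets containing $\alpha_j$ contains $(i,1)$ and the other contains $(i,-1)$. Both therefore have weight $w_j$, and they have the form of Eq.~\eqref{eq:sets} for some signing $Y$. Comparing entries gives $Y\mathsf{diag}(w)Y^\top=D$, so the formula is satisfiable.
\end{proof}

\subsection{Hardness corollaries}
\label{s:corollaries}

\subsubsection{Running times}
\begin{corollary}\label{cor:time}
Assume SH, and let $0<\varepsilon<1$. The rank problem for $\CONX{n}$ cannot be solved in time $2^{O(n^{3-\varepsilon})}|\Gamma|^{O(1)}$, even if a decomposition with at most $q+1$ terms is supplied. Nor can it be solved in time $2^{O(q^{2-\varepsilon})}|\Gamma|^{O(1)}$, even if $\Gamma$ is written in unary.
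\end{corollary}
\begin{proof}
By Thm.~\ref{thm:order}, an algorithm of the first kind would decide \textsc{3sat} in time $2^{O(M^{1-\varepsilon/3})}$. By Thm.~\ref{thm:threshold}, applied with $\varepsilon/4$, one of the second kind would decide it in time $2^{O(M^{1-\varepsilon^2/4})}$.
\end{proof}

\subsubsection{Correlation and cut polyhedra}
As in \cite{caprara}, the cut polytope $\CUT{n}$ and the cut cone are generated by the matrices $yy^\top$ with $y\in\{-1,1\}^n$. The normalized polytopes $\nCOR{n}$ and $\nCUT{n}$ are obtained by omitting the zero generator and the all-one generator, respectively.

\begin{corollary}
Both lower bounds of Cor.~\ref{cor:time} hold for rank in $\COR{n}$, $\nCOR{n}$, $\CUT{n}$, $\nCUT{n}$ and the cut cone.
\end{corollary}
\begin{proof}
Given $\Gamma\in\CONX{n}$, put $\Gamma'=\Gamma/(1+\operatorname{tr}\Gamma)$. In any decomposition of $\Gamma'$, the nonempty sets have total weight at most $\operatorname{tr}\Gamma'<1$. So the convex decompositions of $\Gamma'$ are exactly the conic ones completed by a positive weight on $X^\varnothing$. Hence $\Gamma'\in\COR{n}$, and its rank there is $\rk(\Gamma)+1$.

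The other cases use the maps in \cite{caprara,deza}. Border $\Gamma'$ with its diagonal and a corner entry $1$. Every set in a convex decomposition of the bordered matrix contains the new index. Deleting that index gives a bijection with the convex decompositions of $\Gamma'$, which settles $\nCOR{n+1}$. The substitution $y=(1,\mathbf 1-2x)$ induces an affine isomorphism $\COR{n}\to\CUT{n+1}$. It is bijective on generators and sends the zero matrix to the all-one matrix, so it settles both cut polytopes. Finally, for a matrix with unit diagonal, every decomposition in the cut cone is convex. In all cases $n$ grows by at most two and $q$ by one.
\end{proof}

The proof of Prop.~\ref{prop:upper} applies to each of these polyhedra, so the exponents are again optimal.

\subsubsection{Weighted clique decomposition}
\begin{corollary}
Both lower bounds of Cor.~\ref{cor:time} hold for EWCD with $n$ vertices and $q$ cliques. In particular, under SH the exponent $2$ in the running time $2^{O(q^2)}|\Gamma|^{O(1)}$ of \cite{cooley} is optimal.
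\end{corollary}
\begin{proof}
Use the positive off-diagonal entries of $\Gamma$ as edge weights. In Thm.~\ref{thm:order}, sets of size at least two contribute at most $\sum_{j\ne i}\Gamma_{ij}<\Gamma_{ii}$ to the $i$-th diagonal entry. Every singleton is therefore needed, and every clique decomposition can be completed by singletons. So the least number of cliques is $\rk(\Gamma)-n$. In Thm.~\ref{thm:threshold}, the converse direction uses only off-diagonal entries, and so it applies to EWCD as it stands.
\end{proof}

\section{Related results}
\label{s:related}

\subsection{Rank versus relaxed rank}
It is suggested in \cite{caprara} that relaxed rank should be easier than rank in practice, although \textbf{NP}-hardness does not distinguish them. Under SH they also differ in the worst case. In fact, no polynomial-time algorithm can decide rank in $\CONX{n}$ using membership and relaxed rank queries of order $O(n^{3-\varepsilon})$. Otherwise, answering the queries by Prop.~\ref{prop:upper} would contradict Cor.~\ref{cor:time}.

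\subsection{Length of the entries}
The matrices of Thm.~\ref{thm:order} have long entries, and this is probably unavoidable. Suppose that a reduction with $n=O(M^{1/3})$ produced entries of $O(n^{1-\varepsilon})$ bits. Its outputs would have $O(M^{1-\varepsilon/3})$ bits. Tabulating their answers would give circuits of size $2^{O(M^{1-\varepsilon/3})}$ for \textsc{3sat}, against the non-uniform version of SH.

\section{Conclusion}
\label{s:concl}
A rank instance of order $n$ can encode a formula with $\Omega(n^3)$ clauses, and one with threshold $q$ can encode a formula with $\Omega(q^{2-\varepsilon})$ clauses. Under SH, enumeration therefore achieves the best possible power of $n$, and of $q$, in the exponent of the running time, for all the correlation and cut polyhedra considered here. Two questions remain open: whether the cubic exponent persists for constant-factor approximation, and what the right exponent in $n$ is for unary input, where our bounds place it between $2$ and $3$.

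\begin{thebibliography}{99}
\bibitem{alon} N.~Alon and V.~H.~V\~u. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \textit{J.~Combin.\ Theory Ser.~A}, 79:133--160, 1997.
\bibitem{avis} D.~Avis and M.~Deza. The cut cone, $L^1$ embeddability, complexity, and multicommodity flows. \textit{Networks}, 21:595--617, 1991.
\bibitem{benes} V.~E.~Bene\v{s}. \textit{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
\bibitem{caprara} A.~Caprara, F.~Furini, C.~Gentile, L.~Liberti, and A.~Lodi. Hardness of some optimization problems over correlation polyhedra. arXiv:2605.02896, 2026.
\bibitem{cooley} M.~Cooley, C.~S.~Greene, D.~Issac, M.~Pividori, and B.~D.~Sullivan. Parameterized algorithms for identifying gene co-expression modules via weighted clique decomposition. arXiv:2106.00657, 2021.
\bibitem{deza} M.~Deza and M.~Laurent. \textit{Geometry of Cuts and Metrics}. Springer, 1997.
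\bibitem{feldmann} A.~E.~Feldmann, D.~Issac, and A.~Rai. Fixed-parameter tractability of the weighted edge clique partition problem. arXiv:2002.07761, 2020.
\bibitem{hastad} J.~H{\aa}stad. On the size of weights for threshold gates. \textit{SIAM J.~Discrete Math.}, 7:484--492, 1994.
\bibitem{kaski} P.~Kaski, H.~Mannila, and C.~K.~Mohapatra. Optimal union probability interval is NP-hard. arXiv:2605.03556, 2026.
\bibitem{kowalik} {\L}.~Kowalik and A.~Soca{\l}a. Tight lower bounds for list edge coloring. arXiv:1804.02537, 2018.
\bibitem{brunner} MIT Hardness Group, J.~Brunner, E.~D.~Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
\bibitem{pitowsky} I.~Pitowsky. Correlation polytopes: their geometry and complexity. \textit{Math.\ Programming}, 50:395--414, 1991.
\bibitem{stearns} R.~E.~Stearns and H.~B.~Hunt III. Power indices and easier hard problems. \textit{Math.\ Systems Theory}, 23:209--225, 1990.
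\end{thebibliography}

\end{document}
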